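# Sharp Lipschitz Constants and a Self-Concordance Criterion for the Exact Likelihood of Poisson plus Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Photon counts are usually read through additive electronic noise. For Gaussian read noise, Chouzenoux, Jezierska, Pesquet and Talbot proved that the exact neg-log-likelihood has a Lipschitz gradient, with a constant exponential in the data. They left the Generalized-Gaussian case open. We prove Lipschitz differentiability for every shape parameter $\beta>0$ and for every positive log-concave noise density. For the latter class, we find the best constant valid for all data below a given level. We then characterize the densities in this class whose neg-log-likelihood is self-concordant with a constant independent of the data. Generalized-Gaussian noise has this property if and only if $\beta>1$, and the optimal constant is computed for $\beta=2$. Finally, for positive log-concave densities, Lipschitz convex penalties and a nonnegativity constraint, we show that a primal-dual scheme with a clipped gradient converges to an exact minimizer, when one exists, with a step size independent of the data.

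## 1 Introduction

In variational image restoration, the choice of an algorithm depends on the regularity of the data fidelity term. Gaussian noise gives a Lipschitz gradient, which suits explicit gradient steps. Poisson noise does not, but its neg-log-likelihood is self-concordant in the sense of Nesterov and Nemirovskii [14], which suits Newton-type methods [15]. Many sensors combine photon noise and read noise. The likelihood is then an infinite series, and its regularity is harder to determine.

For Gaussian read noise with variance $\sigma^2$, convexity was obtained by Benvenuto *et al.* [2]. Chouzenoux *et al.* [6, Theorem 1] showed that, for data $y$ and a degradation matrix $H$, the gradient is Lipschitz with constant

$$\|H\|^2\big(1-e^{-1/\sigma^2}\big)\exp\big((2\max_i y_i-1)/\sigma^2\big).\tag{1}$$

They also proved convexity for Generalized-Gaussian noise with shape $\beta\ge1$, and stated Lipschitz differentiability for $\beta\neq2$ as an open problem. We know of no later solution. Convexity for general log-concave noise follows from a known property of exponential generating functions [11]. The size of (1) is a second difficulty, since it restricts the step size. Ghulyani and Arigovindan [10] avoid this restriction by an ADMM scheme, at the price of inner iterations.

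In this paper, we address both questions through the posterior law of the photon count. Our contributions are:

- Lipschitz differentiability for all positive log-concave densities and for all $\beta>0$, with constants that are optimal in the worst case over the data (Theorem 1 and Corollary 1);
- a necessary and sufficient condition on a positive log-concave density for self-concordance uniformly in the data, with a bound of optimal order on the constant (Theorem 2 and Corollary 2); and
- for such densities, Lipschitz convex penalties and a nonnegativity constraint, a convergence theorem whose step size does not depend on the data (Theorem 3).

Section 2 presents the model and the regularity results. Section 3 deals with optimization, and Section 4 concludes.

## 2 Degradation model

### 2.1 The likelihood and its derivatives

Let $H\in[0,+\infty)^{Q\times N}$ and $x\in[0,+\infty)^N$. Each observation $y_i$ is the sum of a Poisson variable with mean $[Hx]_i$ and a noise variable with density $g$, all these variables being independent. The neg-log-likelihood is

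$$\Phi(x)=\sum_{i=1}^Q\varphi_{y_i}([Hx]_i),\qquad \varphi_b(u)=u-\log s(u,b),\qquad s(u,b)=\sum_{n\ge0}\frac{u^n}{n!}\,g(b-n).$$

Throughout the paper, **$g:\mathbb R\to(0,+\infty)$ is bounded and nonconstant**. Its normalization plays no role.

Since $\partial_us(u,b)=s(u,b-1)$, we have $\varphi_b'=1-\xi_b$ and $\varphi_b''=\eta_b$, where

$$\xi_b(u)=\frac{s(u,b-1)}{s(u,b)},\qquad \eta_b=-\xi_b'=\xi_b(\xi_b-\xi_{b-1}).\tag{2}$$

Thus $\nabla^2\Phi(x)=H^\top\mathrm{Diag}\big(\eta_{y_i}([Hx]_i)\big)H$. This matrix is continuous on the closed orthant, so the smallest Lipschitz constant of $\nabla\Phi$ there is $\sup_x\|\nabla^2\Phi(x)\|$.

We describe the noise by

$$r(t)=\frac{g(t-1)}{g(t)},\qquad \kappa(t)=1-\frac{r(t-1)}{r(t)},\qquad d(t)=r(t)^2\kappa(t),\qquad \bar\kappa=\sup_t\kappa(t)\le1 .$$

Then $\xi_b(0)=r(b)$ and $\eta_b(0)=d(b)$. If $g$ is log-concave, then $r$ is nondecreasing and $0\le\kappa<1$.

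For fixed $b\in\mathbb R$ and $u>0$, let $Z$ have the posterior law $p_n=u^ng(b-n)/(n!\,s(u,b))$, $n\in\mathbb N$. All its exponential moments are finite. Set

$$\lambda_n=u\,r(b-n),\qquad \kappa_n=\kappa(b-n),\qquad c_n=\lambda_n-\lambda_{n+1}=\lambda_n\kappa_n .$$

The relation $(n+1)p_{n+1}=\lambda_np_n$ gives the Stein–Chen type identity

$$\mathsf E[\lambda_ZF(Z+1)]=\mathsf E[ZF(Z)]\tag{3}$$

for every $F$ of polynomial growth. The factorial moments of $Z$ are

$$\mathsf E[Z(Z-1)\cdots(Z-j+1)]=u^j\xi_b(u)\cdots\xi_{b-j+1}(u).\tag{4}$$

Consequently,

$$m:=u\xi_b(u)=\mathsf EZ=\mathsf E\lambda_Z,\qquad B:=u^2\eta_b(u)=m-\operatorname{Var}Z=m^2-\mathsf E[\lambda_Z\lambda_{Z+1}].\tag{5}$$

### 2.2 Lipschitz differentiability

We first bound the curvature on both sides. The variance estimate in the proof is a discrete analogue of the Brascamp–Lieb inequality [3]. Related inequalities for birth–death processes appear in [4].

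**Lemma 1.** *Let $g$ be log-concave. For every $b\in\mathbb R$ and $u\ge0$,*

$$0\le\eta_b(u)\le\min\Big\{\sup_{n\in\mathbb N}d(b-n),\ \bar\kappa\,\xi_b(u)^2\Big\}.\tag{6}$$

*If moreover $\kappa>0$ on $\mathbb R$ and $u>0$, then*

$$B\ge\frac{m^2}{m+\mathsf E[1/\kappa_Z]}.\tag{7}$$

*Proof.* The case $u=0$ is immediate, so let $u>0$. By (5), $B=m^2-\mathsf E[\lambda_Z^2(1-\kappa_Z)]$. Since $m^2\le\mathsf E\lambda_Z^2$, we obtain both $B\le\mathsf E[\lambda_Z^2\kappa_Z]=u^2\,\mathsf E\,d(b-Z)$ and $B\le\bar\kappa m^2$.

For the lower bounds, let $\Gamma_{jk}=\operatorname{Cov}(1_{Z>j},1_{Z>k})$. This kernel is symmetric and nonnegative. The variable $Z-\lambda_Z=-\lambda_0+\sum_k(1+c_k)1_{Z>k}$ is centered, so

$$\sum_k\Gamma_{jk}(1+c_k)=\mathsf E[(Z-\lambda_Z)1_{Z>j}]=\sum_{n>j}\big(np_n-(n+1)p_{n+1}\big)=\lambda_jp_j .$$

Symmetry and the inequality $t+1/t\ge2$ now give

$$\operatorname{Var}Z=\sum_{j,k}\Gamma_{jk}\le\sum_{j,k}\Gamma_{jk}\frac{1+c_k}{1+c_j}=\mathsf E\Big[\frac{\lambda_Z}{1+c_Z}\Big].$$

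Hence $B\ge\mathsf E[\lambda_Zc_Z/(1+c_Z)]\ge0$. If $\kappa>0$, this expectation equals $\mathsf E[\lambda_Z^2/(\lambda_Z+1/\kappa_Z)]$, and the Cauchy–Schwarz inequality yields (7). $\square$

**Theorem 1.** *Let $g$ be log-concave. Then $\Phi$ is convex and $\mu$-Lipschitz differentiable on $[0,+\infty)^N$, with*

$$\mu=\big\|H^\top\mathrm{Diag}(\mu_1,\dots,\mu_Q)H\big\|,\qquad \mu_i=\sup_{n\in\mathbb N}d(y_i-n)\le r(y_i)^2 .\tag{8}$$

*If $\mu_i=d(y_i)$ for every $i$, then $\mu$ is the smallest Lipschitz constant of $\nabla\Phi$. For every $\bar y\in\mathbb R$, the smallest constant valid for all data with $\max_iy_i\le\bar y$ is*

$$\|H\|^2\sup_{t\le\bar y}d(t)<+\infty.\tag{9}$$

*Proof.* By (6), $0\preceq\nabla^2\Phi(x)\preceq H^\top\mathrm{Diag}(\mu_i)H$. When $\mu_i=d(y_i)$ for all $i$, equality holds on the right at $x=0$. The bound on $\mu_i$ and the finiteness of (9) follow from $d\le r^2$ and the monotonicity of $r$. Clearly (9) bounds $\mu$ when $\max_iy_i\le\bar y$. Conversely, the data $y=(t,\dots,t)$ give $\nabla^2\Phi(0)=d(t)H^\top H$. $\square$

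The Generalized-Gaussian density is proportional to $\exp(-\theta|t|^\beta)$, where $\theta=(\sqrt2\sigma)^{-\beta}$. With $\pi(t)=|t|^\beta-|t-1|^\beta$ and $D(t)=\pi(t)-\pi(t-1)$, we have

$$r=e^{\theta\pi},\qquad\kappa=1-e^{-\theta D},\qquad d=e^{2\theta\pi}\big(1-e^{-\theta D}\big).\tag{10}$$

The next statement solves the open problem of [6].

**Corollary 1.** *For Generalized-Gaussian noise, $\Phi$ is Lipschitz differentiable on $[0,+\infty)^N$ for all $\beta>0$, $\sigma>0$ and $y\in\mathbb R^Q$.*

(i) *If $\beta\le1$, the smallest constant valid for all $y$ is $\|H\|^2(e^{2\theta}-1)$.*

(ii) *If $\beta>1$, Theorem 1 applies, and there exists $t_0=t_0(\beta,\sigma)$ such that $\sup_{t\le b}d(t)=d(b)$ for all $b\ge t_0$. When every $y_i\ge t_0$, the smallest constant is therefore $\|H^\top\mathrm{Diag}(d(y_i))H\|$. For $\beta=2$ one can take $t_0=-\infty$.*

*Proof.* (i) Subadditivity gives $|\pi|\le1$, so $r$ takes values in $[e^{-\theta},e^\theta]$. So does $\xi_b$, which is an average of values of $r$ by (5). Then (2) gives $|\eta_b|\le e^{2\theta}-1$. This value equals $d(1)=\eta_1(0)$, so it is attained for $y=(1,\dots,1)$.

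(ii) For $t\notin[0,2]$,

$$D(t)=\beta(\beta-1)\int_0^1\!\!\int_0^1|t-v-v'|^{\beta-2}\,dv\,dv'.$$

Hence, as $|t|\to+\infty$,

$$D(t)\sim\beta(\beta-1)|t|^{\beta-2},\qquad D'(t)=O(|t|^{\beta-3}).\tag{11}$$

Also $\pi'(t)\sim\beta(\beta-1)t^{\beta-2}$ as $t\to+\infty$. Since $\beta>1$, for large $t$ we have

$$(\log d)'\ge2\theta\pi'-|D'|/D\ge\theta\pi' .$$

Thus $d$ is eventually increasing and tends to $+\infty$. It is bounded on every left half-line by (9), so $t_0$ exists. For $\beta=2$, $d(t)=(1-e^{-1/\sigma^2})e^{(2t-1)/\sigma^2}$ is increasing on $\mathbb R$. $\square$

For $\beta=2$, (9) is (1), while (8) gives the exact constant for each individual $y$.

### 2.3 Self-concordance

By Theorem 1, the exponential growth in (1) cannot be removed from the global Lipschitz constant. We therefore look for a regularity property whose constant does not depend on the data. For log-concave $g$, let $M(g)$ be the smallest $M\geq0$ such that

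$$(\forall b\in\mathbb R)(\forall u\ge0)\qquad|\varphi_b'''(u)|\le M\,\varphi_b''(u)^{3/2},\tag{12}$$

with $M(g)=+\infty$ if there is none. The value $M=2$ is that of standard self-concordance [14]. Summing over the components shows that (12) implies

$$|\nabla^3\Phi(x)[v,v,v]|\le M\big(v^\top\nabla^2\Phi(x)v\big)^{3/2}$$

on the orthant, for every $v$, $y$ and $H$.

If $\kappa>0$ on $\mathbb R$, define

$$\omega(t)=\kappa(t)^{-1/2},\qquad K(g)=\sup_{t\in\mathbb R}|\omega(t)-\omega(t-1)| .$$

Otherwise set $K(g)=+\infty$. This quantity involves only four values of $g$ at a time, and no series.

**Theorem 2.** *Let $g$ be log-concave.*

(i) *$M(g)<+\infty$ if and only if $K(g)<+\infty$.*

(ii) *$M(g)\le2$ if and only if $K(g)\le1$.*

(iii) *There is an absolute constant $C_0$ such that $M(g)\le C_0\max\{1,K(g)\}^3$. The exponent $3$ cannot be lowered.*

*Proof.* Differentiating (2) gives $\eta_b'=\xi_b\eta_{b-1}-(2\xi_b-\xi_{b-1})\eta_b$. At $u=0$, with $\kappa_0=\kappa(b)$ and $\kappa_1=\kappa(b-1)$, inequality (12) therefore reads

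$$\big|(1-\kappa_0)^2\kappa_1-\kappa_0(1+\kappa_0)\big|\le M\kappa_0^{3/2}.\tag{13}$$

**Step 1: necessity in (i).** Assume (12), and set $\epsilon=(8(M+3))^{-2}$. The expression inside the absolute value in (13) equals $(1-\kappa_0)^2(\kappa_1-\kappa_0)-\kappa_0^2(3-\kappa_0)$. Therefore

$$\kappa_0\le\epsilon\quad\Longrightarrow\quad|\kappa_1-\kappa_0|\le4(M+3)\kappa_0^{3/2}\le\kappa_0/2.\tag{14}$$

We claim that $\delta=\inf\{\kappa(b-1):\kappa(b)>\epsilon\}$ is positive. Otherwise there are $b_j$ with $\kappa(b_j)\to\kappa_*\in[\epsilon,1]$ and $\kappa(b_j-1)\to0$. By (14), $\kappa(b_j-n)\to0$ for each $n\ge1$. Put $r_j=r(b_j-1)$ and

$$F_j(v)=\frac{r_j\,s(v/r_j,b_j)}{g(b_j-1)}=\sum_{n\ge0}a_{j,n}\frac{v^n}{n!}.$$

Here $a_{j,0}=1-\kappa(b_j)$ and $a_{j,1}=1$, and for $n\ge1$,

$$a_{j,n+1}/a_{j,n}=\prod_{l=1}^{n-1}\big(1-\kappa(b_j-l)\big).$$

All the coefficients lie in $(0,1]$, and $a_{j,n}\to1$ for $n\ge1$. Hence $F_j(v)\to e^v-\kappa_*$, together with all derivatives.

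Inequality (12) is invariant under rescaling of the variable and addition of affine functions. It thus passes to $-\log(e^v-\kappa_*)$ on $(0,+\infty)$. It says that the second derivative $\kappa_*e^v/(e^v-\kappa_*)^2$, raised to the power $-1/2$, is Lipschitz. But that power grows exponentially. This contradiction proves the claim.

By (14) and the claim, $\kappa(b)=0$ if and only if $\kappa(b-1)=0$. If $\kappa$ vanished at some $b$, it would vanish on $b+\mathbb Z$. The concave function $\log g$ would then be affine, which is impossible for a bounded nonconstant $g$. So $\kappa>0$.

If $\kappa(b)\le\epsilon$, then (14) and the mean value theorem give $|\omega(b)-\omega(b-1)|\le4\sqrt2(M+3)$. Otherwise this increment is at most $\max\{\epsilon^{-1/2},\delta^{-1/2}\}$. Hence $K(g)<+\infty$.

**Step 2: proof of (ii).** For $M=2$ and $\kappa_0>0$, (13) is equivalent to

$$\frac{\sqrt{\kappa_0}}{1+\sqrt{\kappa_0}}\le\sqrt{\kappa_1}\le\frac{\sqrt{\kappa_0}}{1-\sqrt{\kappa_0}},$$

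that is, to $|\omega(b)-\omega(b-1)|\le1$. With Step 1, this proves necessity. It also shows that $K(g)\le1$ implies (12) with $M=2$ at $u=0$, for every $b$.

To pass to $u>0$, observe that

$$\frac1{s(u,b)}\sum_{j=0}^3\binom3j s(u,b-j)\,z^{3-j}=(z+\xi_b)^3-3\eta_b\,(z+\xi_b)-\eta_b' .\tag{15}$$

This cubic has only real zeros exactly when $(\eta_b')^2\le4\eta_b^3$.

Call a positive sequence $(q_n)_{n\in\mathbb N}$ *admissible* if each cubic $P_n(z)=\sum_{j=0}^3\binom3jq_{n+j}z^j$ has only real zeros. This is the condition behind the higher order Turán inequalities [8]. By (15) at $u=0$, after reversing the coefficients, $q_n=g(b-n)$ is admissible.

We show that $(q_n+\alpha q_{n+1})$ is admissible whenever $(q_n)$ is admissible and $\alpha>0$. The argument is one of common interlacing, as in [9]. Let

$$S(z)=q_{n+1}+2q_{n+2}z+q_{n+3}z^2,\qquad\widetilde P(z)=z^3P_{n+1}(1/z).$$

Then $P_n'=3S$ and $\widetilde P'(z)=3z^2S(1/z)$. By Rolle's theorem, $S$ has real zeros $z_1\le z_2<0$. The critical points of $\widetilde P$ are $1/z_2\le1/z_1$.

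A real-rooted cubic with positive leading coefficient is nonnegative at its first critical point and nonpositive at its second. Applying this to $P_n$ and $\widetilde P$ gives

$$P_n(z_1)\ge0\ge P_n(z_2),\qquad P_{n+1}(z_1)\ge0\ge P_{n+1}(z_2).$$

The cubic $P_n+\alpha P_{n+1}$ satisfies the same inequalities. If $z_1<z_2$, it is real-rooted, since otherwise it would have the sign of $z-z_0$ for some $z_0$. If $z_1=z_2$, both $P_n$ and $P_{n+1}$ have a triple zero at $z_1$, and so does their combination.

Apply this operation $k$ times with $\alpha=u/k$. We obtain the admissible sequence

$$\sum_{j=0}^k\binom kj(u/k)^jg(b-n-j),\qquad n\in\mathbb N,$$

which tends to $s(u,b-n)$ by dominated convergence. Real-rootedness passes to the limit, and (15) gives (12) with $M=2$.

**Step 3: moment bounds for (iii).** Assume $K(g)<+\infty$ and put $K=\max\{1,K(g)\}$. We write $\lesssim$ for inequality up to an absolute constant. By continuity it suffices to treat $u>0$. The quantity $T=-u^3\eta_b'(u)$ is the third factorial cumulant of $Z$:

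$$T=\mathsf E[Z(Z-1)(Z-2)]-3m\,\mathsf E[Z(Z-1)]+2m^3=\mathsf E(Z-m)^3-3\operatorname{Var}Z+2m.\tag{16}$$

We must prove that $|T|\lesssim K^3B^{3/2}$. Set

$$\nu=\max\{1,\sqrt m\},\qquad k=\lfloor m\rfloor,\qquad X=Z-k,\qquad a=\omega(b-k).$$

Concavity of $\log s(\cdot,b)$ gives $\mathsf Ee^{tZ}=s(ue^t,b)/s(u,b)\le\exp(m(e^t-1))$, a bound also proved in [1]. Taking $t=\pm1/\nu$ yields $\mathsf Ee^{\pm(Z-m)/\nu}\le e$. Together with $\operatorname{Var}Z\le m$, this gives

$$\mathsf EX^2\le2\nu^2,\qquad\mathsf E|X|^j\lesssim\nu^j\quad(1\le j\le6).\tag{17}$$

By (2) and (6), $\xi_{t-1}\le\xi_t$ for all $t$, so the factorial moment (4) is at most $m^j$. Hence

$$m<1\quad\Longrightarrow\quad X=Z\ \text{ and }\ \mathsf E[Z^51_{Z\ge2}]\lesssim m^2.\tag{18}$$

Using the first form of (16) when $m<1$ and the second when $m\ge1$, we get $|T|\lesssim m^3/\nu^3$.

Since $\omega(b-Z)\le a+K|X|$, inequalities (7) and (17) give $\sqrt B\gtrsim m/(a+K\nu)$. This proves the required bound when $a\le8K\nu$. From now on we assume $a>8K\nu$, so that

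$$m/a\lesssim\sqrt B.\tag{19}$$

**Step 4: linearization of $\lambda_n$.** Let $L=a/(2K)>4\nu$ and $I=\{n\in\mathbb N:|n-k|\le L\}$. On $I$ we have $\omega(b-n)\ge a/2$, so $\kappa_n\le4/a^2$.

A product of at most $L$ factors $1-\kappa_j$ with $j\in I$ is at least $1-4L/a^2\ge1/2$. Hence $\lambda_k/2\le\lambda_n\le2\lambda_k$ on $I$. By (17), $\mathsf P(Z\in I)\ge7/8$, so $m=\mathsf E\lambda_Z\gtrsim\lambda_k$. Thus

$$\lambda_n\lesssim m,\qquad c_n\lesssim m/a^2\qquad(n\in I).\tag{20}$$

If $n$ and $n+1$ belong to $I$, then $|\kappa_{n+1}-\kappa_n|\le16K/a^3$, and therefore

$$|c_{n+1}-c_n|=\lambda_n|\kappa_{n+1}-\kappa_n-\kappa_n\kappa_{n+1}|\lesssim mK/a^3.\tag{21}$$

Define $\Delta_n=\lambda_n-\lambda_k+c_k(n-k)$. Then

$$|\Delta_Z|\lesssim\frac{mK}{a^3}X(X-1)+|\lambda_Z-\lambda_k|\,1_{|X|>L}.\tag{22}$$

For $Z\in I$, this follows by summing (21) twice. For $Z\notin I$, we have $|X|>L>4$, so $c_k|X|\le c_kX^2/L\lesssim mKa^{-3}X(X-1)$.

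Now let $A(n)=(n-m)^2-n+B$. By (5) and (16),

$$\mathsf EA(Z)=0,\qquad\mathsf E[ZA(Z)]=T-2B.$$

Since $A(n-1)=A(n)-2(n-m)+2$, identity (3) gives $\mathsf E[\lambda_ZA(Z)]=\mathsf E[ZA(Z-1)]=T$. Substituting $\lambda_Z=\lambda_k-c_kX+\Delta_Z$, we obtain

$$(1+c_k)T=2c_kB+\mathsf E[\Delta_ZA(Z)].\tag{23}$$

By (19) and (20), $0\le c_k\lesssim\sqrt B$. Since $0\le B\le m$, we also have $|A(Z)|\lesssim X^2+\nu^2$. By (17) when $m\geq1$, and by (18) when $m<1$,

$$\mathsf E[(X^2+\nu^2)X(X-1)]\lesssim m^2.$$

Finally, $X^2+\nu^2\le2|X|^5/L^3$ when $|X|>L$. Inserting these bounds and (22) into (23) gives

$$|T|\lesssim B^{3/2}+\frac{K^3}{a^3}(m^3+J),\qquad J=\mathsf E\big[|X|^5|\lambda_Z-\lambda_k|1_{|X|>L}\big].\tag{24}$$

**Step 5: the tail term.** We show that $J\lesssim m^3$. If $m<1$, then $k=0$ and $|\lambda_Z-\lambda_0|\le\lambda_0\lesssim m$, so (18) suffices.

Let $m\ge1$, so that $m=\nu^2$. Apply (3) to $F(n)=\max\{0,3\nu-|n-k|\}$:

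$$\big|\mathsf E[(\lambda_Z-Z)F(Z)]\big|=\big|\mathsf E[\lambda_Z(F(Z)-F(Z+1))]\big|\le m .$$

The support of $F$ in $\mathbb N$ lies in $I$. On it, (20) and $m\le a^2$ give $|(\lambda_n-n)-(\lambda_k-k)|\lesssim\nu$. Since $\mathsf EF(Z)\ge3\nu-\mathsf E|X|\ge\nu$, it follows that $|\lambda_k-k|\lesssim\nu$.

Now use the monotonicity of $(\lambda_n)$, then (3), then (17):

$$\begin{aligned}J&\le\mathsf E[X^5(\lambda_k-\lambda_Z)]=\mathsf E[\lambda_kX^5-(k+X)(X-1)^5]\\&=(\lambda_k-k)\,\mathsf EX^5+k\,\mathsf E[X^5-(X-1)^5]-\mathsf E[X(X-1)^5]\lesssim\nu^6=m^3 .\end{aligned}$$

With (19) and (24), this gives $|T|\lesssim K^3B^{3/2}$. The upper bound in (iii) and sufficiency in (i) are proved.

**Step 6: optimality of the exponent.** Given $K>0$, let $-\log g$ be even and piecewise affine. Let its slope jump by $\log2$ at $0$, and by $-\log(1-(K+\sqrt2)^{-2})$ at every other integer. Then $g$ is log-concave and integrable.

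The function $t\mapsto-\log(1-\kappa(t+1))$ interpolates these jumps linearly. Hence $\omega$ takes values between $\omega(1)=\sqrt2$ and $\omega(2)=K+\sqrt2$, and $K(g)=K$. At $b=2$, (13) gives $M(g)\ge(\tfrac12+o(1))K^3$ as $K\to+\infty$. $\square$

**Corollary 2.** *For Generalized-Gaussian noise, the functions $\varphi_b$ are convex and satisfy (12) with a finite $M$ if and only if $\beta>1$. In that case there is $K_\beta<+\infty$, depending only on $\beta$, such that $K(g)\le(\sqrt2\sigma)^{\beta/2}K_\beta$. For $\beta=2$,*

$$M(g)=\big(2+e^{-1/\sigma^2}\big)\sqrt{1-e^{-1/\sigma^2}}\le\min\{2,3/\sigma\}.\tag{25}$$

*Proof.* We have $D(2)=2^\beta-2$. If $\beta<1$, then $\varphi_2''(0)<0$. If $\beta=1$, then $\kappa(2)=0$, and Theorem 2(i) excludes (12).

If $\beta>1$, then $D$ is continuous and positive, and (11) gives $(D^{-1/2})'=O(|t|^{-\beta/2})$ at infinity. So $K_\beta=\sup_t|D(t)^{-1/2}-D(t-1)^{-1/2}|$ is finite. By (10), $\omega=\chi((\theta D)^{-1/2})$, where $\chi(v)=(1-e^{-1/v^2})^{-1/2}$. With $z=v^{-2}$, the inequality $1-e^{-z}\ge ze^{-z/2}$ gives

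$$0\le\chi'(v)=e^{-z}\Big(\frac z{1-e^{-z}}\Big)^{3/2}\le1 .$$

Hence $K(g)\le\theta^{-1/2}K_\beta$, and Theorem 2 applies.

Let $\beta=2$ and $q=e^{-1/\sigma^2}$. Then $s(u,b)=g(b)E_q(r(b)u)$, where $E_q(z)=\sum_nq^{n(n-1)/2}z^n/n!$. For $0<q<1$, it is known that $E_q(z)=\prod_{l\ge1}(1+z/a_l)$ with $a_l>0$ and $\sum_l1/a_l<+\infty$ ([12, 13]; see [16, Proposition 3]).

Setting $S_j=\sum_l(u+a_l/r(b))^{-j}$, we get $|\varphi_b'''|/(\varphi_b'')^{3/2}=2S_3S_2^{-3/2}$. The derivative of this ratio is $6(S_3^2-S_2S_4)S_2^{-5/2}$, which is nonpositive by the Cauchy–Schwarz inequality. The maximum is thus at $u=0$, where (13) with $\kappa_0=\kappa_1=1-q$ gives (25). $\square$

Table 1 collects the results for this family.

| Shape | Convex for all $y$ | Best Lipschitz constant for $\max_i y_i\le\bar y$, where $\bar y\ge1$ | Self-concordant uniformly in $y$ |
|---|---|---|---|
| $0<\beta<1$ | no | $\Vert H\Vert^2(e^{2\theta}-1)$ | no |
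| $\beta=1$ | yes [6] | $\Vert H\Vert^2(e^{2\theta}-1)$ | no |
| $\beta>1$ | yes [6] | $\Vert H\Vert^2\sup_{t\le\bar y}d(t)$, with $d$ in (10) | yes |
| $\beta=2$ | yes [2] | (1) at $\bar y$ [6] | yes, with constant (25) |

Table 1: Regularity of the Poisson–Generalized-Gaussian neg-log-likelihood.

## 3 Proposed optimization method

### 3.1 Minimization problem

Let $g$ be log-concave, and suppose that $H$ has no zero row (such rows only add constants to $\Phi$). We consider

$$\underset{x\in C}{\text{minimize}}\quad\Phi(x)+\psi(Vx),\tag{26}$$

where $V\in\mathbb R^{P\times N}$ is nonzero and $\psi:\mathbb R^P\to\mathbb R$ is convex. The set $C$ is either $[0,+\infty)^N$ or a box $[0,x^+]^N$ with $x^+>0$. Sums of penalties are covered by stacking their operators in $V$.

Let $(\mathbf e_j)$ be the canonical basis. We assume that there are $\ell_j\ge0$ such that

$$\psi(V(x+t\mathbf e_j))-\psi(Vx)\le\ell_jt\qquad(x\in C,\ t\ge0).\tag{27}$$

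This holds for every Lipschitz penalty. For seminorms, such as the total variation, Hessian and nonlocal penalties used in [6], one can take $\ell_j=\psi(V\mathbf e_j)$.

### 3.2 Primal-dual splitting algorithm

By (6), the curvature is large only where $\xi_b$ is large. We clip these values at a level that no minimizer reaches. Modifying a likelihood near zero is an idea used for Poisson noise in [5]. Here (6) and the optimality conditions make both the threshold and the resulting constant explicit.

For each $i$, choose $j=j(i)$ with $H_{ij}>0$, and a threshold $\tau_i$ such that

$$\tau_i>\frac{\ell_j+\sum_lH_{lj}}{H_{ij}}\qquad\text{and, if $C$ is a box,}\qquad\tau_i>\xi_{y_i}(H_{ij}x^+).\tag{28}$$

Define

$$\hat\xi_i(u)=\min\{\tau_i,\xi_{y_i}(\max\{u,0\})\},\qquad G(x)=H^\top\big(1-\hat\xi_i([Hx]_i)\big)_{1\le i\le Q}.$$

We apply the scheme of Combettes and Pesquet [7], also used in [6], with $G$ in place of the gradient. Below, $P_C$ is the projection onto $C$ and $\psi^*$ is the conjugate of $\psi$.

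**Algorithm 1.** Choose $\gamma>0$, $x_0\in\mathbb R^N$ and $v_0\in\mathbb R^P$. For $k=0,1,\dots$, compute

$$\begin{aligned}\tilde x_k&=P_C\big(x_k-\gamma(G(x_k)+V^\top v_k)\big),\\ \tilde v_k&=\operatorname{prox}_{\gamma\psi^*}(v_k+\gamma Vx_k),\\ x_{k+1}&=\tilde x_k-\gamma\big(G(\tilde x_k)-G(x_k)+V^\top(\tilde v_k-v_k)\big),\\ v_{k+1}&=\tilde v_k+\gamma V(\tilde x_k-x_k).\end{aligned}$$

### 3.3 Convergence result

We use the following case of [7, Theorem 4.2]. Suppose that $G=\nabla h$, where $h$ is convex and $\hat\mu$-Lipschitz differentiable on $\mathbb R^N$, and that $h+\psi\circ V$ has a minimizer on $C$. If $0<\gamma<1/(\hat\mu+\|V\|)$, then $(x_k)$ and $(\tilde x_k)$ converge to such a minimizer.

**Theorem 3.** *Under the assumptions of Section 3.1, suppose that (26) has a solution and that (28) holds. With $\mu_i$ as in (8), set*

$$\hat\mu=\big\|H^\top\mathrm{Diag}\big(\min\{\mu_i,\bar\kappa\tau_i^2\}\big)H\big\|\le\min\big\{\mu,\ \|H\|^2\max_i\tau_i^2\big\}.$$

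*If $0<\gamma<1/(\hat\mu+\|V\|)$, then $(x_k)$ and $(\tilde x_k)$ converge to a solution of (26). In particular, when $C=[0,+\infty)^N$, the step size can be chosen independently of $y$ and $g$.*

*Proof.* Each $\hat\xi_i$ is continuous and nonincreasing. It is constant on a left half-line, and equals $\xi_{y_i}\le\tau_i$ elsewhere. By (6), it is Lipschitz with constant $\min\{\mu_i,\bar\kappa\tau_i^2\}$. Thus $G=\nabla h$ for a convex, $\hat\mu$-Lipschitz differentiable function $h$. It remains to show that replacing $\Phi$ by $h$ in (26) does not change the solutions.

Let $x$ solve either problem, and write the gradient of its fidelity term at $x$ as $H^\top(\mathbf 1-\zeta)$. Thus $\zeta_i$ is $\xi_{y_i}([Hx]_i)$ or $\hat\xi_i([Hx]_i)$, and is positive. Fix $i$ and let $j=j(i)$.

If $x+t\mathbf e_j\in C$ for small $t>0$, optimality and (27) give $\sum_lH_{lj}(1-\zeta_l)+\ell_j\ge0$. Hence $H_{ij}\zeta_i\le\ell_j+\sum_lH_{lj}$, and $\zeta_i<\tau_i$. Otherwise $C$ is a box and $x_j=x^+$. Then $[Hx]_i\ge H_{ij}x^+$, and again $\zeta_i<\tau_i$, since $\xi_{y_i}$ is nonincreasing.

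No component is therefore clipped at $x$, so $\nabla h(x)=\nabla\Phi(x)$. The two convex problems have the same first-order optimality condition at $x$, and $x$ solves both. $\square$

### 3.4 Implementation issues

Clipping costs two comparisons per component. For a box constraint, the second condition in (28) can be met without evaluating a series, provided that $g$ is nondecreasing on $(-\infty,0]$.

Indeed, put $k=\max\{0,\lceil b\rceil\}$. Then $\lambda_n\le u$ for $n\ge k$, and (3) gives

$$m\le k+\mathsf E[Z1_{Z>k}]=k+\mathsf E[\lambda_Z1_{Z\ge k}]\le k+u.$$

Hence $\xi_b(u)\le1+k/u$. For a fixed box, the thresholds can thus be chosen so that $\hat\mu$ grows at most quadratically with $\max_iy_i$.

As an example on the orthant, take $H=\mathrm{Id}$, Gaussian noise with $\sigma=1$, and isotropic total variation with unit weight. Then $\ell_j\le2+\sqrt2$, so $\tau_i=4.5$ is admissible and $\hat\mu<13$ for all data. If $\max_iy_i=100$, the constant (1) exceeds $10^{86}$. This compares admissible step sizes only; we report no numerical experiments.

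## 4 Conclusion

The exact neg-log-likelihood is Lipschitz differentiable for every positive log-concave read noise density and for every Generalized-Gaussian shape, with explicit constants that are sharp in the worst case over the data. In the log-concave class, it is self-concordant uniformly in the data exactly when $\kappa$ is positive and $\kappa^{-1/2}$ has bounded increments over unit steps. In the Gaussian case, the self-concordance constant is below $2$, although the Lipschitz constant is exponential in the data. Under the assumptions of Theorem 3, clipping also removes this exponential from the step size. We have not determined the best value of $C_0$, nor the optimal self-concordance constant for $\beta>1$, $\beta\ne2$.

## References

[1] H. Aravinda, A. Marsiglietti, and J. Melbourne, *Concentration inequalities for ultra log-concave distributions*, arXiv:2104.05054, 2021.

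[2] F. Benvenuto, A. La Camera, C. Theys, A. Ferrari, H. Lantéri, and M. Bertero, *The study of an iterative method for the reconstruction of images corrupted by Poisson and Gaussian noise*, Inverse Problems, 24 (2008).

[3] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal., 22 (1976), pp. 366–389.

[4] D. Chafaï and A. Joulin, *Intertwining and commutation relations for birth–death processes*, Bernoulli, 19 (2013), pp. 1855–1879.

[5] C. Chaux, J.-C. Pesquet, and N. Pustelnik, *Nested iterative algorithms for convex constrained image recovery problems*, SIAM J. Imaging Sci., 2 (2009), pp. 730–762.

[6] E. Chouzenoux, A. Jezierska, J.-C. Pesquet, and H. Talbot, *A convex approach for image restoration with exact Poisson-Gaussian likelihood*, SIAM J. Imaging Sci., 8 (2015), pp. 2662–2682.

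[7] P. L. Combettes and J.-C. Pesquet, *Primal-dual splitting algorithm for solving inclusions with mixtures of composite, Lipschitzian, and parallel-sum type monotone operators*, Set-Valued Var. Anal., 20 (2012), pp. 307–330.

[8] D. K. Dimitrov, *Higher order Turán inequalities*, Proc. Amer. Math. Soc., 126 (1998), pp. 2033–2037.

[9] H. J. Fell, *On the zeros of convex combinations of polynomials*, Pacific J. Math., 89 (1980), pp. 43–50.

[10] M. Ghulyani and M. Arigovindan, *Fast roughness minimizing image restoration under mixed Poisson-Gaussian noise*, arXiv:1902.11173, 2019.

[11] L. Gurvits, *On multivariate Newton-like inequalities*, in Advances in Combinatorial Mathematics, Springer, 2009, pp. 61–78.

[12] A. Iserles, *On the generalized pantograph functional-differential equation*, European J. Appl. Math., 4 (1993), pp. 1–38.

[13] G. R. Morris, A. Feldstein, and E. W. Bowen, *The Phragmén–Lindelöf principle and a class of functional differential equations*, in Ordinary Differential Equations, Academic Press, 1972.

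[14] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[15] Q. Tran-Dinh, A. Kyrillidis, and V. Cevher, *Composite self-concordant minimization*, J. Mach. Learn. Res., 16 (2015), pp. 371–416.

[16] C. Zhang, *An asymptotic formula for the zeros of the deformed exponential function*, arXiv:1501.02700, 2015.
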